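# Short Cutting-Plane Proofs Cannot Approximate the Independence and Chromatic Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique–coloring program, in which the edges of a graph are variables, is exponentially hard to approximate by cutting planes. We ask what remains of this hardness once the graph is given. The program as a whole becomes much easier: for every $n$-vertex graph, $n^{O(\log n)}$ lift-and-project cuts exclude either an $(l+1)$-clique or an $l$-coloring. Its two halves, taken separately, remain almost as hard to approximate as possible. For every fixed $0<\epsilon<1/2$ and all large $n$, a random construction gives a graph with independence number at most $n^{\epsilon}$ for which proofs of length $2^{n^{\Omega(\epsilon^6)}}$ are needed to exclude an independent set of size $n^{1-\epsilon}$, and also to exclude a coloring with $n^{\epsilon}$ colors. These bounds concern the standard zero-one formulations. They allow split cuts, branching on arbitrary split disjunctions, and coefficients of any size.

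*Key words:* Cutting planes, branch-and-cut, inapproximability, independent set, chromatic number, monotone circuits

## 1. Introduction

Unless NP has efficient randomized algorithms, neither the independence number $\alpha(G)$ nor the chromatic number $\chi(G)$ of an $n$-vertex graph can be approximated in polynomial time within a factor $n^{1-\epsilon}$. These are theorems of Håstad [14] and of Feige and Kilian [10]. For a specific method, such as cutting planes, one can hope to reach the same conclusion without any hypothesis. An algorithm of this kind supports its approximation guarantee by proving that some system of inequalities has no integer solution. So it is enough to show that all such proofs are long.

Jukna and Schnitger [15], extending work of Pudlák [18] and Dash [6], did this for the clique–coloring system $F_{l,r}(x,y,z)$. Here $y$ encodes a graph on $n$ vertices, $x$ a clique of size $rl+1$ in it, and $z$ a proper coloring with $l$ colors. They showed that refuting this system takes length exponential in $\min\{l,n/rl\}^{1/4}$. Their argument needs the graph to be a variable, because $y$ is the input of the interpolating circuit. They left open whether a super-polynomial bound holds for the independent set problem of a given graph, even when the exact optimum has to be certified.

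In this paper we ask: *what happens to the inapproximability of the clique–coloring system when the graph is fixed?*

Recall that an inequality is a *split cut* for a polyhedron if it holds on the two parts cut out by $\pi^Tx\le\delta$ and by $\pi^Tx\ge\delta+1$, for some integral $\pi$ and $\delta$. It is a *lift-and-project cut* if the two parts are given by $x_i\le0$ and $x_i\ge1$. Our upper bound uses only lift-and-project cuts and linear combinations. Our lower bounds hold in the following, much stronger, model.

**Note.** A *proof* for a system $Ax\le b$ in $\nu$ zero-one variables is a rooted tree whose edges are labeled by inequalities with integer coefficients. The inequalities *available* at a node are those of the system and those on the path from the root. There are two kinds of inner nodes.

- A *cut node* has one outgoing edge and at most two *premises*, chosen among the available inequalities. Every 0-1 vector satisfying the premises must satisfy the label of the edge.
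- A *branching node* has two outgoing edges, labeled $\pi^Tx\le\delta$ and $-\pi^Tx\le-\delta-1$.

The label of an edge entering a leaf must have no 0-1 solution. The *length* of the proof is its number of edges.

Without branching, this is the semantic cutting planes system of [11]. By the theorems of Farkas and Carathéodory, a split cut follows, on integer points, from two nonnegative combinations of at most $\nu+1$ available inequalities each. Emptiness of a linear relaxation follows from one such combination. Hence, up to a factor $O(\nu)$ in length, the model contains the proofs considered in [15] and branch-and-bound with general disjunctions [2, 12].

### 1.1. Our results

Let $G=(V,\mathcal E)$ be a graph with $n$ vertices. We consider the following systems, with all variables between 0 and 1:

$$\mathrm{Clique}_K(G):\qquad x_v+x_{v'}\le1\quad(v\ne v',\ vv'\notin \mathcal E),\qquad \sum_{v}x_v\ge K;$$

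$$\mathrm{Color}_l(G):\qquad z_{v,c}+z_{v',c}\le1\quad(vv'\in \mathcal E,\ c\in[l]),\qquad \sum_{c=1}^l z_{v,c}=1\quad(v\in V).$$

Substituting $G$ for $y$ in $F_{l,r}$ leaves the conjunction of $\mathrm{Clique}_{rl+1}(G)$ and $\mathrm{Color}_l(G)$. Our first result says that no substitution preserves an exponential lower bound, even for $r=1$.

**Theorem 1.** *For every $n$-vertex graph $G$ and every $1\le l<n$, at least one of $\mathrm{Clique}_{l+1}(G)$ and $\mathrm{Color}_l(G)$ can be refuted with $n^{O(\log n)}$ lift-and-project cuts.*

This is a cutting-plane counterpart of the fact that the Lovász number [17] of the complement lies between the clique number and the chromatic number.

Theorem 1 does not let us choose which half is refuted. Our main result shows that each half on its own cannot be approximated. For independent sets we use the strong formulation proposed in [15]:

$$\mathrm{Ind}_K(G):\qquad \sum_{v\in Q}x_v\le1\quad(Q\text{ a clique of }G),\qquad\sum_vx_v\ge K.$$

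It contains all inequalities of $\mathrm{Clique}_K(\overline G)$. Logarithms are to base 2.

**Theorem 2.** *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $n$ and all $\epsilon$ with*
$$50\,(\log\log n/\log n)^{1/6}\le\epsilon<1/2.$$
*There is an $n$-vertex graph $G$ with $\alpha(G)\le n^\epsilon$, and hence $\chi(G)\ge n^{1-\epsilon}$, such that every proof for*

(i) *$\mathrm{Color}_l(G)$ with $l=\lfloor n^\epsilon\rfloor$, or for*

(ii) *$\mathrm{Ind}_K(G)$ with $K\le n^{1-\epsilon}$,*

*has length at least $2^{n^{\kappa\epsilon^6}}$.*

Thus the theorems of Håstad and of Feige and Kilian hold unconditionally for branch-and-cut on these formulations. The case $K=\alpha(G)+1$ answers the question of [15]. Taking $\epsilon$ to be a large constant multiple of its smallest allowed value, we find that proofs of polynomial length cannot guarantee a ratio better than
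$$n\big/2^{O\left((\log n)^{5/6}(\log\log n)^{1/6}\right)}.$$
For general algorithms, a somewhat stronger ratio is known under a complexity assumption [16].

The closest unconditional results that we know are the following.

- Beame, Impagliazzo and Sabharwal [3] proved that resolution cannot approximate the independence number of random graphs within factors up to about $n^{1/6}$.
- De Rezende et al. [8] proved lower bounds of up to $n^{\Omega(\log n)}$ for clique formulas of random graphs in *tree-like* cutting planes, where derived inequalities cannot be reused.
- De Rezende et al. [7] proved exponential bounds for unrestricted cutting planes, and their parameters permit large gaps. They use the *binary* encoding of cliques. In that encoding even the pigeonhole principle is hard for cutting planes, so the bounds do not carry over to the usual linear programs.
- Braverman and Moitra [4] proved $n^{1-\epsilon}$-inapproximability of clique for extended formulations. There one polytope has to serve all graphs.
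- Lower bounds for clique–coloring systems have been extended to general disjunctions [12] and to Lovász–Schrijver proofs [20]. In both papers the graph is a variable.

The direct use of interpolation meets an obstacle here. If we split the vertices into two parts and give each part a genuine independent set, the total size is at most $2\alpha(G)$. (The same obstacle arises in distributed computing [9].) We therefore split the graph recursively, and give the parts *local solutions*, which only have to fool one given proof. Each time parts are joined, we forbid most colors at each vertex, so that no conflict between the parts can arise. Ordinarily these losses would multiply along the recursion. We avoid this by applying a lower bound for monotone circuits at every level. It lets us replace the lists of allowed colors by fresh random lists of comparable density.

## 2. Tools we use

The proof of Theorem 2 uses one statement about circuits and one about proofs. Both are proved in the Appendix.

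A *monotone real circuit* has gates of fan-in at most two, each computing a nondecreasing real function. We identify subsets of a finite set $U$ with their incidence vectors. A *$p$-random* subset of $U$ contains each element independently with probability $p$.

**Theorem 3.** *Let $|U|=N$, let $w\ge2$ be an integer, and let $q>0$. Let $R$ be a random subset of $U$ such that*
$$\Pr[T\subseteq R]\le q^{|T|}\qquad\text{whenever }|T|\le2w.$$
*Let $Z$ be a $p$-random subset of $U$, where $24qw^2\log(8N)\le p\le1$. Suppose that a boolean function $f$ has a monotone real circuit with at most $2^{w-2}$ gates, and that $\Pr[f(R)=1]\ge1/2$. Then $\Pr[f(Z)=0]\le2^{-w}$.*

This is a variant, for real gates, of the lower bounds of Harnik and Raz [13] and of Cavalar, Kumar and Rossman [5]. What matters to us is that the required ratio $p/q$ does not depend on $q$.

Now fix a proof for $Ax\le b$, and let $\beta$ be any vector of right-hand sides. A *local solution for $\beta$* assigns a 0-1 vector $x^\xi$ to each inner node $\xi$ of the proof. For every cut node $\xi$ and each of its premises, with left-hand side $\pi^Tx$, we require:

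- $\pi^Tx^\xi\le\beta_e$, if the premise is the $e$-th inequality of the system;
- $\pi^Tx^\xi\le\pi^Tx^\eta$, if the premise labels an edge leaving the node $\eta$.

The local solution is *supported on* a set $J$ of variables if all $x^\xi$ vanish outside $J$. Local solutions have four properties.

**(L1)** A 0-1 solution of $Ax\le\beta$, placed at every node, is a local solution for $\beta$.

**(L2)** A local solution for $\beta$ is also one for every $\beta'\ge\beta$.

**(L3)** If local solutions for $\beta^1,\dots,\beta^m$ are supported on disjoint sets, their nodewise sum is a local solution for $\beta^1+\dots+\beta^m$.

**(L4)** There is no local solution for $b$.

The first three are immediate. For (L4), walk down from the root, always leaving a node $\xi$ by an edge whose label is satisfied by $x^\xi$. At a branching node such an edge exists. At a cut node, the two requirements and the earlier steps of the walk show that $x^\xi$ satisfies the premises, so it satisfies the outgoing label. We thus enter a leaf by a satisfiable label, which is impossible.

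**Theorem 4.** *Fix a proof of length $L$ for a system with $\nu\ge2$ variables, and a set $J$ of variables. There is a monotone real circuit of size $2^{O(\log\nu\cdot\log(2L))}$ which, given $\beta$ with entries in $\{-1,0,1\}$, decides whether there is a local solution for $\beta$ supported on $J$.*

This restates, in the form we need, the interpolation arguments of Pudlák [18], of Filmus, Hrubeš and Lauria [11], and of Gläser and Pfetsch [12]. The circuit decides an exactly specified property that is preserved under sums. This is what makes repeated use possible.

## 3. Proof of Theorem 1

We follow Yannakakis' protocol for the clique versus independent set problem [21], with fractional points in place of sets.

For a rational polytope $P\subseteq[0,1]^V$ and $S\subseteq V$, let $P_S$ be the convex hull of those $x\in P$ which either vanish on $S$ or have $x_v=1$ for some $v\in S$. Put $\Gamma P=\bigcap_SP_S$. This is again a rational polytope. We write $x(S)=\sum_{v\in S}x_v$.

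**Claim 5.** *Every rational inequality valid for $\Gamma P$ can be derived from $n^{O(1)}$ rational inequalities valid for $P$ with $n^{O(1)}$ lift-and-project cuts.*

*Proof.* The inequality follows linearly from at most $n+1$ inequalities, each valid for some $P_S$. Let $\pi^Tx\le\delta$ be one of them. For a large enough integer $M$, the inequalities
$$\pi^Tx\le\delta+Mx(S)\qquad\text{and}\qquad\pi^Tx\le\delta+M(1-x_v)\quad(v\in S)$$
hold at every vertex of $P$, and hence on $P$. For $v\in S$, the inequality $\pi^Tx\le\delta+Mx(S\setminus\{v\})$ follows from the first of these when $x_v\le0$. It follows from the second and from $x\ge0$ when $x_v\ge1$. So it is a lift-and-project cut. We remove all elements of $S$ in this way, one at a time. ∎

Now let $P\subseteq[0,1]^V$ be defined by the inequalities $x_v+x_{v'}\le1$ for the non-edges of $G$. Let $Q\subseteq[0,1]^V$ be defined by the same inequalities for the edges.

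**Claim 6.** *If $x\in\Gamma^iP$ and $y\in\Gamma^iQ$, and their supports share at most $2^i$ vertices, then $x^Ty\le1$.*

*Proof.* The case $i=0$ is clear. Let $i\ge1$, and let $W$ be the common support. Let $S$ consist of the vertices of $W$ with fewer than $2^{i-1}$ neighbors in $W$. Write $x$ as a convex combination of points $x'\in\Gamma^{i-1}P$, each of which vanishes on $S$ or has a coordinate 1 in $S$. Decompose $y$ in the same way with respect to $W\setminus S$. The common support of any pair $x',y'$ lies in $W$.

If $x'_v=1$ for some $v\in S$, this common support contains only $v$ and neighbors of $v$. If $y'_v=1$ for some $v\in W\setminus S$, it contains no neighbor of $v$. In the remaining case it is empty. So it always has at most $2^{i-1}$ elements, and $x'^Ty'\le1$ by induction. Averaging over the pairs gives the claim. ∎

Take $i=\lceil\log n\rceil$. By Claim 5, each rational inequality valid for $\Gamma^iP$ can be derived from the inequalities of $P$ with $n^{O(\log n)}$ cuts, and likewise for $Q$. Let $x^*$ be a vertex of $\Gamma^iP$ maximizing $x(V)$.

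If $x^*(V)\le l$, we derive $x(V)\le l$, which refutes $\mathrm{Clique}_{l+1}(G)$. Otherwise, Claim 6 lets us derive $\sum_vx_v^*z_{v,c}\le1$ for each color $c$. Summing over $c$ and using $\sum_cz_{v,c}=1$ gives the false inequality $x^*(V)\le l$. This refutes $\mathrm{Color}_l(G)$. ∎

## 4. Proof of Theorem 2

### 4.1. Parameters

Put $\lambda=\log n$, $E=\lceil32/\epsilon\rceil$ and $t=\lceil\lambda/E^6\rceil$. Since $E\le33/\epsilon$ and $(50/33)^6>12$, the assumption on $\epsilon$ gives
$$\lambda\le E^6t\le2\lambda\qquad\text{and}\qquad2^t\ge\lambda^{12}.\tag{1}$$
Define
$$D=E^2,\qquad s=8E^3,\qquad k=2^{E^3t},\qquad m=2^{E^4t+1},\qquad w=\lfloor2^{t/3}\rfloor,$$
and, for $1\le j\le D$,
$$d_j=(2D-j)t,\qquad B_j=k^{2j},\qquad N_j=k^{2j+1}.$$
By (1), the numbers $D$, $s$, $d_j$, $\log m$ and $\log N_j$ are all $O(\lambda)$, whereas $w\ge\lambda^4/2$ and $k\ge w^{24}$. We also have
$$m^D\ge2n,\qquad k^{s/4}=2^{Ed_Ds/4}=2^{2E^6t}\ge n^2,\qquad l=\lfloor n^\epsilon\rfloor\ge2^{16E^5t}.\tag{2}$$

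### 4.2. The graph

Take a rooted tree with $2n$ leaves, all at depth $D$, in which every node has at most $m$ children. The leaves have level 0 and the root has level $D$. Every node $u$ has its own set $U_u$ of *atoms*. A leaf has $s$ atoms, and a node of level $j\ge1$ has $N_j$ atoms.

A node $u$ of level $j\ge1$ also has its own array of boolean variables, which we call *switches*. The array has $d_j$ rows and $B_j$ columns. We make the following random choices, all independently.

- Each atom $a\in U_u$ receives a *term* $\tau(a)$. This is a conjunction of $d_j$ literals, one uniformly random literal from each row.
- Each child $u'$ of $u$ receives a uniformly random map $\phi_{u'}:U_{u'}\to U_u$.

For a leaf $v$ below $u$, let $A_u(v)\subseteq U_u$ be the image of $U_v$ under the maps along the path from $v$ to $u$. In particular, $A_v(v)=U_v$.

Let $v\ne v'$ be leaves with lowest common ancestor $u$. We make them *adjacent* if the term of some atom of $A_u(v)$ and the term of some atom of $A_u(v')$ contain opposite literals.

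We shall discard a few leaves, using the following definitions.

- An atom $a$ of a non-root node $u'$ is *clean* if $\tau(\phi_{u'}(a))$ shares no switch with $\tau(\phi_{u'}(a'))$ for any other $a'\in U_{u'}$.
- A node of level $j\ge1$ is *expanding* if the terms of any $i\le2w$ of its atoms involve at least $(d_j-2)i$ switches.
- A leaf $v$ is *good* if all its proper ancestors are expanding, and all atoms of $A_{u'}(v)$ are clean for every non-root node $u'$ on its path, including $v$ itself.

**Claim 7.** *With probability $1-o(1)$, at least $n$ leaves are good.*

*Proof.* A node of level $j-1$ has at most $B_j/k$ atoms. So a fixed atom of it fails to be clean with probability at most
$$\frac{B_j}{k}\Big(\frac1{N_j}+\frac{d_j}{B_j}\Big)\le\frac{d_j+1}{k}.$$
This event is independent of the maps at lower levels.

Next fix $i\le2w$ atoms of a node of level $j$, and reveal their $d_ji$ switches one by one. Each repeats an earlier switch with conditional probability at most $2w/B_j$. Hence the node fails to be expanding with probability at most
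$$\sum_{i\ge1}N_j^i\binom{d_ji}{2i}\Big(\frac{2w}{B_j}\Big)^{2i}\le\sum_{i\ge1}\Big(\frac{8d_j^2w^2k}{B_j}\Big)^i=O\Big(\frac{d_j^2w^2}{k}\Big),$$
where we used $B_j\ge k^2$. A given leaf therefore fails to be good with probability $O(\lambda^3w^2/k)=o(1)$. Markov's inequality finishes the proof. ∎

### 4.3. Independent sets are small

Call a set $I$ of leaves *consistent* if, for every inner node $u$, some assignment to the switches of $u$ satisfies the terms of all atoms in $A_u(v)$ for all $v\in I$ below $u$. Subsets of consistent sets are consistent.

An independent set of good leaves is consistent. Indeed, terms that come from different children of $u$ contain no opposite literals, by independence. Terms that come from the same child belong to images of clean atoms, so they are equal or share no switch.

Call a nonempty set $I$ of leaves *critical* if there are numbers $X_1,\dots,X_D$ such that:

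- every node of level $j$ has either $0$ or $X_j$ elements of $I$ below it;
- $X_j\le B_j$ for all $j$;
- $X_j>B_j/2$ for at least $E$ levels $j$, which we call *full*.

**Claim 8.** *Every set of at least $2^{5E^5t}$ leaves has a critical subset.*

*Proof.* Put $H=1+\ln m$ and $X_0=1$. We thin out the set in steps $j=1,\dots,D$. Before step $j$, every node of level $j-1$ has $0$ or $X_{j-1}$ elements below it, and $X_{j-1}\le B_j$.

Let $y_u\le m$ be the number of occupied children of a node $u$ of level $j$. Since $\sum_uy_u=\sum_{i=1}^m|\{u:y_u\ge i\}|$, some $i\le m$ satisfies
$$i\cdot|\{u:y_u\ge i\}|\ge\frac1H\sum_uy_u.$$
Put $i'=\min\{i,\lfloor B_j/X_{j-1}\rfloor\}\ge1$. For each $u$ with $y_u\ge i$, keep the elements below exactly $i'$ of its occupied children. Discard everything else. Then $X_j=i'X_{j-1}\le B_j$.

If $i'=i$, the set shrinks by a factor of at most $H$. If $i'<i$, it shrinks by a factor of at most $Hm$, and $X_j>B_j/2$. The final set has at most $B_D$ elements. If the second case occurred fewer than $E$ times, the original set had fewer than
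$$B_DH^Dm^E\le2^{2E^5t}\cdot2^{E^5t}\cdot2^{2E^5t}$$
elements, where we used $H\le k$. This contradicts the assumption. ∎

**Claim 9.** *With probability $1-o(1)$, no critical set is consistent.*

*Proof.* Fix a critical set $I$ of size $X$. Starting from its $sX$ atoms at level 0, reveal the maps level by level, one value at a time, on the atoms reached so far. At most $sXD$ values are revealed. Call a value a *collision* if it equals an earlier one.

At most $sX_j\le sB_j$ values are revealed in any one node of level $j$. So each value is a collision with conditional probability at most $sB_j/N_j=s/k$. By (2), the probability of at least $sX/2$ collisions is at most
$$\binom{sXD}{sX/2}\Big(\frac sk\Big)^{sX/2}\le\Big(\frac{6Ds}{k}\Big)^{sX/2}\le k^{-sX/4}\le n^{-2X}.$$

Now fix maps with fewer collisions. Then $I$ reaches at least $sX/2$ distinct atoms on every level, and their terms are still independent. A full level $j$ has fewer than $2X/B_j$ occupied nodes, which together have fewer than $2d_jX$ switches. A fixed assignment to these switches satisfies the terms of all reached atoms with probability at most $2^{-d_jsX/2}$. So a satisfying assignment exists with probability at most
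$$2^{2d_jX-d_jsX/2}\le2^{-d_DsX/4}.$$
Different levels use independent terms, and at least $E$ levels are full. By (2), the set $I$ is then consistent with probability at most $n^{-2X}$.

The union bound over all critical sets gives $\sum_{X\ge1}(2n)^X\cdot2n^{-2X}=o(1)$. ∎

Fix terms and maps for which the conclusions of Claims 7 and 9 hold. Let $V$ be a set of $n$ good leaves, and let $G$ be the graph induced on $V$. By Claim 8,
$$\alpha(G)<2^{5E^5t}\le n^\epsilon.$$

### 4.4. Colorings are hard to exclude

Suppose that $\mathrm{Color}_l(G)$ has a proof of length $L\le2^{\sqrt w}$. We write each equation as two inequalities. The bounds $0\le z_{v,c}\le1$ hold for all 0-1 vectors, so we may remove them from the system and from all premises. Local solutions below refer to this proof.

Let $V_u$ be the set of vertices of $G$ in the subtree of $u$. A set $Y\subseteq V_u\times[l]$ gives each of these vertices a list of allowed colors. We define a vector $\beta(u,Y)$ of right-hand sides as follows.

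- The inequality $z_{v,c}+z_{v',c}\le1$ gets right-hand side 1 if $(v,c)\in Y$ or $(v',c)\in Y$, and 0 otherwise.
- The inequalities $\pm\sum_cz_{v,c}\le\pm1$ keep their right-hand sides if $v\in V_u$, and get 0 otherwise.

For $Z\subseteq U_u\times[l]$, put
$$Y_u(Z)=\{(v,c)\in V_u\times[l]:\ A_u(v)\times\{c\}\subseteq Z\}.$$
Let $f_u(Z)=1$ if there is a local solution for $\beta(u,Y_u(Z))$ supported on $V_u\times[l]$, and let $f_u(Z)=0$ otherwise. If $V_u$ is empty, then $f_u\equiv1$, by (L1) applied to the zero vector.

Every entry of $\beta(u,Y_u(Z))$ is a constant or an OR of at most two ANDs of bits of $Z$. By Theorem 4, the function $f_u$ has a monotone real circuit of size
$$n^{O(1)}+2^{O(\lambda\sqrt w)}\le2^{w-2}.\tag{3}$$

For an inner node $u$, choose independent uniform assignments $\sigma_1,\dots,\sigma_l$ to its switches, one for each color. Put
$$R_u=\{(a,c)\in U_u\times[l]:\ \sigma_c\text{ satisfies }\tau(a)\}.$$

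**Claim 10.** *Let $u$ be a node of level $j$.*

(a) *If $j\ge1$, then $\Pr[f_u(R_u)=1]\ge1/2$.*

(b) *If $j<D$ and $Z$ is a $2^{-d_{j+1}}$-random subset of $U_u\times[l]$, then $\Pr[f_u(Z)=0]\le2^{-w}$.*

*Proof.* We use induction on $j$, and may assume that $V_u\ne\emptyset$.

*Leaves.* Let $u=v$ be a leaf. If $(v,c)\in Y_v(Z)$ for some $c$, then the unit vector with $z_{v,c}=1$ solves the system with right-hand sides $\beta(v,Y_v(Z))$. So $f_v(Z)=1$ by (L1). The colors are allowed independently, each with probability $2^{-sd_1}$. By (2), we have $l2^{-sd_1}\ge2^{st}\ge w$. Hence no color is allowed with probability at most $2^{-w}$, which proves (b).

*Part (a) for $j\ge1$.* For each child $u'$ of $u$, put
$$Z_{u'}=\{(a,c)\in U_{u'}\times[l]:\ (\phi_{u'}(a),c)\in R_u\}.$$
The clean atoms of $u'$ are mapped to atoms whose terms use pairwise disjoint sets of switches. So the restriction of $Z_{u'}$ to pairs with a clean atom is $2^{-d_j}$-random. The function $f_{u'}$ depends only on these pairs, since all vertices of $G$ are good. By (b) for level $j-1$, with probability at least $1-m2^{-w}\ge1/2$ we have $f_{u'}(Z_{u'})=1$ for all children $u'$.

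The set $Y_u(R_u)$ is the union of the sets $Y_{u'}(Z_{u'})$. Suppose that it contains $(v,c)$ and $(v',c)$, where $v$ and $v'$ lie below different children. Then $\sigma_c$ satisfies the terms of all atoms in $A_u(v)\cup A_u(v')$, so $v$ and $v'$ are not adjacent. Thus each edge inequality gets right-hand side 1 from at most one child, and
$$\beta(u,Y_u(R_u))=\sum_{u'}\beta(u',Y_{u'}(Z_{u'})).$$
The local solutions of the children have disjoint supports. By (L3), their sum shows that $f_u(R_u)=1$.

*Part (b) for $1\le j<D$.* The node $u$ is expanding, and the assignments $\sigma_c$ are independent. Therefore $\Pr[T\subseteq R_u]\le q^{|T|}$ for all $|T|\le2w$, where $q=2^{-(d_j-2)}$. For $p=2^{-d_{j+1}}$ we have $p/q=2^t/4$. On the other hand, by (1),
$$24w^2\log(8lN_j)=O(2^{2t/3}\lambda)=o(2^t).$$
By (a) and (3), Theorem 3 applies to $f_u$ and gives (b). ∎

Apply Claim 10(a) to the root $u$. It gives a local solution for some vector $\beta(u,Y)$. Since $V_u=V$, this vector is at most the true right-hand side of $\mathrm{Color}_l(G)$ in every entry. This contradicts (L2) and (L4). So every proof for $\mathrm{Color}_l(G)$ has length greater than $2^{\sqrt w}$.

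### 4.5. Large independent sets are hard to exclude

Suppose that $\mathrm{Ind}_K(G)$ has a proof of length $L$, where $K\le n^{1-\epsilon}$. We turn it into a proof for $\mathrm{Color}_l(G)$.

For $c=1,\dots,l$ in turn, branch on whether $\sum_vz_{v,c}\ge K$ or $\sum_vz_{v,c}\le K-1$. In the first branch, run the given proof on the variables $z_{v,c}$, $v\in V$. In the second branch, go on to the next color. At the end, adding the inequalities of the second branches gives $n\le l(K-1)$, which is false.

The given proof uses at most $2L$ clique inequalities, and each can be derived beforehand from the edge inequalities in $O(n^2)$ steps. To do so, order the clique and treat its intervals by increasing length. The inequality for an interval $[i,j]$ is obtained by adding those for $[i,j-1]$, for $[i+1,j]$ and for the edge $\{i,j\}$, then halving and rounding down.

The new proof has length $O(n^3L)$. Since $\sqrt w\ge\lambda^2/2$, it follows that $L\ge2^{\sqrt w/2}$. Finally,
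$$\sqrt w/2\ge2^{t/7}\ge n^{1/(7E^6)}\ge n^{\kappa\epsilon^6}\qquad\text{for }\kappa=\frac1{7\cdot33^6}.$$
This proves both parts of Theorem 2. ∎

## 5. Conclusion

The exponential hardness of the clique–coloring system comes from having to treat all graphs at once. For each single graph, one of the two halves has a refutation of quasi-polynomial length. If the half is prescribed, however, approximating it within $n^{1-\epsilon}$ requires exponential length on some graphs.

Three questions remain. The first concerns the dependence on $\epsilon$. Cutting the graph into blocks of about $n^\epsilon$ vertices and solving each block by enumeration certifies the independence number within $O(n^{1-\epsilon})$ in length $n^{O(1)}2^{n^\epsilon}$. Can $\epsilon^6$ in Theorem 2 be replaced by $\epsilon$?

Second, our graphs have a special hierarchical structure and are not explicit. Does a bound like that of Theorem 2 hold for explicit graphs, or for Erdős–Rényi graphs of suitable density?

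Third, we do not know whether the bound $n^{O(\log n)}$ in Theorem 1 can be made polynomial.

## 6. Appendix: Proofs of Theorems 3 and 4

### 6.1. Proof of Theorem 3

We use Razborov's approximation method [19] together with spread families, as in [1, 5]. The device of taking the smallest value in a spread family also appears in [20]. Put $\gamma=(8N)^{-w}$. We start with a standard second moment estimate.

**Claim 11.** *Let $W$ be a random subset of $U$ of size at most $2w$, with $\Pr[T\subseteq W]\le(4q)^{|T|}$ for all $T$. Then, with probability at least $1-\gamma$, the set $Z$ contains some set in the support of $W$.*

*Proof.* Let $p_0=8qw$, and let $Z_0$ be $p_0$-random. Put
$$X=\sum_{S\subseteq Z_0}\Pr[W=S]\,p_0^{-|S|}.$$
Then $\mathbb EX=1$. If $W'$ is an independent copy of $W$, then
$$\mathbb EX^2=\mathbb E\,p_0^{-|W\cap W'|}\le\mathbb E\sum_{T\subseteq W}(4q/p_0)^{|T|}\le\Big(1+\frac1{2w}\Big)^{2w}<3.$$
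So $\Pr[X>0]\ge1/3$. The set $Z$ can be coupled to contain the union of $\lfloor p/p_0\rfloor\ge2w\log(8N)$ independent copies of $Z_0$. All of them fail with probability at most $(2/3)^{2w\log(8N)}\le\gamma$. ∎

Call a monotone function $g:2^U\to\mathbb R$ *$i$-narrow* if every set $Y$ has a subset $W$ with $|W|\le i$ and $g(W)=g(Y)$. We call such a $W$ a *witness* for $Y$.

To each node $g$ of the circuit we assign a $w$-narrow function $\bar g$. For inputs and constants, let $\bar g=g$. For a gate $g=\psi(g',g'')$, the function $\tilde g=\psi(\bar g',\bar g'')$ is $2w$-narrow. For $|T|\le w$, let $\theta(T)$ be the largest value $\theta$ in the range of $\tilde g$ such that $\Pr[\tilde g(T\cup Z)<\theta]\le\gamma$. Define
$$\bar g(Y)=\max\{\theta(T):\ T\subseteq Y,\ |T|\le w\}.$$

If $\bar g(Z)>\tilde g(Z)$, then $\tilde g(T\cup Z)<\theta(T)$ for one of at most $(2N)^w$ sets $T$. Hence
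$$\Pr[\bar g(Z)>\tilde g(Z)]\le4^{-w}.\tag{4}$$
We claim that also
$$\Pr[\bar g(R)<\tilde g(R)]\le2^{-w}.\tag{5}$$

Let $\mathcal B$ be the event in (5), and suppose that $\Pr[\mathcal B]>2^{-w}$. For each outcome of $R$, fix a witness $W\subseteq R$ with respect to $\tilde g$. Choose an inclusion-maximal set $T$ such that
$$\Pr[\mathcal B\text{ and }T\subseteq W]\ge(2q)^{|T|}\Pr[\mathcal B].$$
The empty set satisfies this inequality, so $T$ exists. The left side is positive, so $|T|\le2w$. The left side is therefore at most $q^{|T|}$, and it follows that $|T|\le w$.

Condition on the event that $\mathcal B$ holds and $T\subseteq W$. By maximality of $T$, the random set $W\setminus T$ then satisfies the hypothesis of Claim 11. Among the outcomes of positive probability in this event, let $R_0$ minimize $\tilde g$. With probability at least $1-\gamma$, the set $T\cup Z$ contains the witness of one of these outcomes, and then $\tilde g(T\cup Z)\ge\tilde g(R_0)$. Since $T\subseteq R_0$, we get
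$$\bar g(R_0)\ge\theta(T)\ge\tilde g(R_0).$$
This contradicts the fact that $\mathcal B$ holds for $R_0$, and proves (5).

Let $\bar f$ be the function assigned to the output. By (5) and the monotonicity of the gates, $\bar f(R)\ge f(R)$ with probability at least $3/4$. So $\bar f(R)\ge1$ with probability at least $1/4$. Conditioned on this event, a witness for $R$ with respect to $\bar f$ contains a given nonempty set $T$ with probability at most $4q^{|T|}\le(4q)^{|T|}$. By Claim 11, $\bar f(Z)\ge1$ with probability at least $1-\gamma$.

By (4), we have $f(Z)\ge\bar f(Z)$ except with probability $2^{w-2}4^{-w}$. Hence
$$\Pr[f(Z)=0]\le\gamma+2^{-w-2}\le2^{-w}.\qquad∎$$

### 6.2. Proof of Theorem 4

Let $C_J$ be the set of 0-1 vectors vanishing outside $J$. For a node $\xi$ of the proof, let $h$ assign a bound $h_e$ to each inequality $e$ available at $\xi$. For an inequality of the system, $h_e$ ranges over $\{-1,0,1\}$. For an edge label with left-hand side $\pi^Tx$, it ranges over $\{\pi^Tx:x\in C_J\}$.

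Put $\Phi_\xi(h)=1$ if the inner nodes of the subtree of $\xi$ can be given vectors from $C_J$ that meet the requirements of a local solution, with $h_e$ as the bound for each premise $e$ available at $\xi$. Otherwise put $\Phi_\xi(h)=0$. This function is monotone, and at the root it is the function we want.

We build circuits from the leaves upward, counting the inputs they use in their size. All domains are finite. A monotone function on a finite subset of $\mathbb R^2$ extends to a monotone function on $\mathbb R^2$, so it is enough to define gates on the values that occur.

*Leaves.* Here $\Phi_\xi\equiv1$.

*Cut nodes.* Let $\xi'$ be the child of $\xi$, and let $\pi^Tx$ be the left-hand side of the outgoing label. Let $F\subseteq C_J$ consist of the vectors that satisfy the premises with the bounds $h$. Put $g=\max_{x\in F}\pi^Tx$, or $g=\min_{x\in C_J}\pi^Tx$ if $F$ is empty. Both $g$ and the indicator of $F\ne\emptyset$ are monotone functions of at most two entries of $h$, and
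$$\Phi_\xi(h)=[F\ne\emptyset]\wedge\Phi_{\xi'}(h,g).$$
This adds $O(1)$ to the size.

*Branching nodes.* Let the edges to the children $\xi'$ and $\xi''$ have left-hand sides $\pi^Tx$ and $-\pi^Tx$, where $\xi'$ has the smaller subtree. List the values of $\pi^Tx$ on $C_J$, with repetitions, as $\delta_1\ge\dots\ge\delta_M$, where $M=2^{\nu+1}-1$. Then $\Phi_\xi(h)=1$ if and only if $\Phi_{\xi'}(h,\delta_i)=\Phi_{\xi''}(h,-\delta_i)=1$ for some $i$. The indices $i$ with $\Phi_{\xi'}(h,\delta_i)=1$ form an initial segment. If $r$ is its length, then
$$\Phi_\xi(h)=[r\ge1]\wedge\Phi_{\xi''}\big(h,-\delta_{\max\{r,1\}}\big),$$
and the last argument is nondecreasing in $r$.

We compute $r$ by the monotone binary search of Gläser and Pfetsch [12, Lemma 11], which we recall. Let $r_i$ be $r$ rounded down to a multiple of $2^i$. Then $r_{\nu+1}=0$, $r_0=r$, and
$$r_i=r_{i+1}+2^i\,\Phi_{\xi'}(h,\delta_{r_{i+1}+2^i}).$$
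Fix a strictly increasing map $\rho:\mathbb R\to(0,1)$. Given $r_{i+1}$, compute for each node $g$ of the circuit for $\Phi_{\xi'}$ the number
$$\hat g=r_{i+1}+\rho\big(g(h,\delta_{r_{i+1}+2^i})\big).$$
These numbers are compared first by their integer part $r_{i+1}$, and then by the value of $g$. So for a gate, $\hat g$ is a monotone function of the numbers computed for its predecessors. For an input or a constant, it is a monotone function of $r_{i+1}$ and at most one entry of $h$. Finally, $r_i$ is a monotone function of the number computed for the output.

The sizes thus satisfy $S_\xi\le C\nu S_{\xi'}+S_{\xi''}$ at branching nodes and $S_\xi\le S_{\xi'}+C$ at cut nodes, for an absolute constant $C$. At a branching node, the subtree of $\xi'$ has at most half as many nodes as that of $\xi$. By induction, a subtree with $T$ nodes has a circuit of size at most $CT(C\nu)^{\log T}$. Taking $T=L+1$ proves the theorem. ∎
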